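# Corrections beyond all orders to the capacity of the nondispersive nonlinear optical fiber channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the accuracy that the expansion in the noise power can reach for the per-sample capacity of the zero-dispersion fiber channel. Suppose that $\gamma LP$ is bounded below and $\gamma^2L^3QP\log(2+\gamma LP)\to0$. We prove that the coefficients of the expansion grow at most factorially, so the series defines a value up to an error $e^{-c/(\gamma L^2Q)}$. The capacity exceeds this value by a much larger term, which we calculate together with its prefactor. At fixed $\gamma LP$ this term has exponent $-\mathrm{const}\cdot\sqrt{\mathrm{SNR}}$, and it is asymptotically the best accuracy that an error bound of any order can guarantee. At fixed $\gamma LP$ we also show that an input within $e^{-\beta\,\mathrm{SNR}}$ of capacity, for fixed $\beta>0$, needs order SNR rings in each fixed annulus, and that this many suffice.

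## I. Introduction

Shannon's formula $\log(1+\mathrm{SNR})$ gives the exact capacity of a linear channel with Gaussian noise [1]. No such formula is known for an optical fiber, where the Kerr effect mixes signal and noise [2, 3]. The simplest model that retains this mixing is the per-sample channel with zero dispersion,

$$\partial_z\psi-i\gamma|\psi|^2\psi=\eta(z),\qquad \langle\eta(z)\bar\eta(z')\rangle=Q\delta(z-z'). \tag{1}$$

Here $\eta$ is circular Gaussian noise, the input is $X=\psi(0)$, and the output is $Y=\psi(L)$. With $\mathrm{SNR}=P/(QL)$, the capacity in nats is

$$C=\sup_{\mathbb E|X|^2\le P}I,\qquad I=H[Y]-H[Y|X]. \tag{2}$$

The conditional probability density function (PDF) of this channel is known as an infinite series [4–6]. As $P\to\infty$, the phase ceases to carry information and $C$ grows as $\frac12\log P$ [5, 6]. In the intermediate region $QL\ll P\ll(\gamma^2L^3Q)^{-1}$, Terekhov, Reznichenko, Kharkov and Turitsyn [7] used a path integral to obtain

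$$P^{(0)}_{\rm opt}[X]=\frac{N_0e^{-\lambda_0|X|^2}}{\sqrt{1+\gamma^2L^2|X|^4/3}},\qquad C_0=\lambda_0P-\log(\pi eN_0QL). \tag{3}$$

The constants $N_0$ and $\lambda_0$ fix the normalization and the power.

Panarin, Reznichenko and Terekhov [8] calculated the correction $\Delta C$ of first order in $Q$. They suggested that the next correction growing with power has order $(\gamma^2L^3QP)^2$. A nonasymptotic upper bound, evaluated numerically, was given in Ref. [9]. Fahs, Tchamkerten and Yousefi [10] showed that the optimal input consists of finitely many rings under a peak constraint or a superquadratic cost. They left the constraint in Eq. (2) open.

We ask what accuracy results if the calculation of Ref. [8] is continued to arbitrary order. Suppose that $\gamma LP$ is bounded below and $\gamma^2L^3QP\log(2+\gamma LP)\to0$. We prove that the optimally truncated series falls short of the capacity by $(1+o(1))\mathcal E$, where

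$$\boxed{\ \mathcal E=\pi N_0\sqrt{\frac{QL}{\lambda_0}}\;\exp\left\{-2\pi\sqrt{\frac{3\lambda_0}{\gamma^2L^3Q}}\right\}.\ } \tag{4}$$

The sum or the Borel sum of the series, if it exists, falls short by the same amount. The term $\mathcal E$ comes from rare strong signals for which the receiver cannot tell how many turns the phase has made. Loss of phase information at high power is well known [6]. To isolate its exponentially small onset, however, we must control the rest of the capacity beyond every power of $Q$.

The same control gives a lower bound for the optimal input. At fixed $\gamma LP$ and large SNR, it has at least $\mathrm{const}\cdot\mathrm{SNR}$ rings in every fixed annulus. This is the square of the number $A\sim\sqrt{\mathrm{SNR}}$ of amplitudes that the receiver resolves. For comparison, the support size for the scalar Gaussian channel with peak amplitude $A$ was predicted to be of order $A^{4/3}$ [11], and a lower bound of that order was recently proved [12].

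Section II gives a local representation of the conditional PDF, and Sec. III treats the entropies. In Sec. IV we construct a nearly optimal input. The capacity is found in Sec. V, and the number of rings in Sec. VI. Section VII concludes.

## II. The conditional PDF at large SNR

We measure $z$ in units of $L$ and $\psi$ in units of $(\gamma L)^{-1/2}$. The noise and signal powers become

$$\epsilon=\gamma L^2Q,\qquad p=\gamma LP.$$

Let $G(\lambda)=\int_0^\infty e^{-\lambda\mu}(1+\mu^2/3)^{-1/2}d\mu$. Define $\lambda_p$ by $-G'(\lambda_p)/G(\lambda_p)=p$. Then $\lambda_0=\gamma L\lambda_p$, $\pi N_0=\gamma L/G(\lambda_p)$, and

$$\mathcal E=\frac{2\pi\sqrt3}{G(\lambda_p)}\,\frac{e^{-\xi}}{\xi},\qquad \xi=2\pi\sqrt{3\lambda_p/\epsilon}. \tag{5}$$

We fix $p_0>0$ and assume that $p\ge p_0$ and $\xi\to\infty$. This is the regime stated above, because $\lambda_p\asymp1/(p\log(2+p))$. The letters $K$ and $c$ denote positive constants that depend only on $p_0$ and may change from line to line.

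The weight $(1+\mu^2/3)^{-1/2}$ is decreasing, so $\lambda_pp\le1$. Hence $\epsilon\to0$, $\xi\le K\epsilon^{-1/2}$, and $p,\,G(\lambda_p)\le1/\epsilon$. In particular, $e^{-c/\epsilon}=o(\mathcal E)$.

Let $B$ be complex Brownian motion with $\mathbb E|B(1)|^2=1$, and put $w=\sqrt\epsilon B$. The channel has the exact representation in law [4, 6]

$$Y=(X+w(1))\exp\Big\{i\int_0^1|X+w|^2dz\Big\}. \tag{6}$$

Put $T_t=e^{t\nabla^2/4}$. By Eq. (6), $\mathbb E[f(Y)|X]=T_\epsilon f(X)$ for radial $f$. A circularly symmetric input $\nu$ therefore has output PDF $T_\epsilon\nu$. The entropy $H(x)=H[Y|X=x]$ depends only on $|x|$.

### A. Series with factorial bounds

We call $f_s(t)$, $0<s\le s_0$, a *compatible family* if $f_s$ is holomorphic in $|t|\le s$ and

$$|f_s|\le K,\qquad |f_s(t)-f_{s'}(t)|\le Ke^{-c/s}\quad(|t|\le s'\le s). \tag{7}$$

Below, $t$ is a complex noise power and $s$ sets a cutoff. The next lemma is a form of the standard link between exponentially small differences and Gevrey expansions [13].

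**Lemma 1.** A compatible family has coefficients $b_n$ with $b_0=\lim_{s\to0}f_s(0)$ and $|b_n|\le K^{n+1}n!$, such that

$$\Big|f_{2\epsilon}(\epsilon)-\sum_{n<N}b_n\epsilon^n\Big|\le K^{N+1}N!\,\epsilon^N\quad\text{for all }N. \tag{8}$$

Holomorphic dependence on a parameter passes to the $b_n$. For a small constant $\alpha$, the truncations $\sum_{n\le\alpha/s}b_nt^n$ again form a compatible family.

*Proof.* Put $s_j=2^{-j}s_0$, $g_0=f_{s_0}$ and $g_j=f_{s_j}-f_{s_{j-1}}$. Let $b_n$ be the sum over $j$ of the $n$th Taylor coefficients of the $g_j$. Cauchy's estimate gives

$$|b_n|\le K\sum_je^{-c/s_j}s_j^{-n}\le K^{n+1}n!.$$

If $s_j\ge2\epsilon$, the Taylor remainder of $g_j$ at $\epsilon$ is at most $Ke^{-c/s_j}(\epsilon/s_j)^N$. If $s_j<2\epsilon$, its Taylor polynomial is at most $Ke^{-c/s_j}(2\epsilon/s_j)^N$. Finally, $\sum_{s_j\ge2\epsilon}g_j(\epsilon)$ differs from $f_{2\epsilon}(\epsilon)$ by at most $Ke^{-c/\epsilon}\le K^{N+1}N!\epsilon^N$. Summing proves Eq. (8).

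The last assertion follows from $|b_nt^n|\le K2^{-n}$ for $n\le\alpha/s$. ∎

### B. Local form of the PDF

We now make the semiclassical calculation of Refs. [7, 8] rigorous by the Laplace method on Wiener space [14]. Paths are regarded as $\mathbb R^2$-valued, with the supremum norm, and holomorphy refers to the complexified spaces.

Let $F_a(w)\in\mathbb R^2$ depend on a parameter $a$ in a compact interval $\mathcal I$. Assume that $F$ is bounded and holomorphic in $(a,w)$ near $\mathcal I\times\{0\}$, with $F_a(0)=0$. Put $\ell=DF_a(0)$, and assume that the covariance $\Sigma$ of $\ell B$ is invertible on $\mathcal I$.

**Lemma 2.** For a small fixed $\rho>0$, the law of $F_a(\sqrt\epsilon B)$ dominates the measure with density

$$P_{\rm loc}(y)=\frac{e^{-S(y)/\epsilon}\,\mathcal A_{2\epsilon}(y,\epsilon)}{2\pi\epsilon\sqrt{\det\Sigma}},\qquad |y|\le\rho. \tag{9}$$

This measure has mass $1-O(e^{-c/\epsilon})$ in any fixed disc about the origin. The function $S$ and the compatible family $\mathcal A_s$ are holomorphic for complex $|y|\le\rho$ and complex $a$ near $\mathcal I$. They satisfy

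$$S=\tfrac12y^T\Sigma^{-1}y+O(|y|^3),\qquad |\mathcal A_s-1|\le K(|y|+\sqrt s). \tag{10}$$

*Proof.* Let $\mathcal K\varphi=\mathbb E[B\,\varphi(B)]$ be the covariance operator of $B$. Put $e=\mathcal K\ell^T\Sigma^{-1}$ and $\Pi=1-e\ell$. For real $a$, the path $\sqrt\epsilon B$ has the law of $eZ+\Pi u$. Here $Z$ is Gaussian with covariance $\epsilon\Sigma$, and $u$ is an independent copy of $\sqrt\epsilon B$.

By the holomorphic implicit function theorem, the equation $F_a(eg+\Pi u)=y$ has a local solution

$$g(y,u)=y+O(|y|^2+\|u\|^2).$$

Put $J=\det\partial_yg$ and $\Phi=\frac12g^T\Sigma^{-1}g$. Then $\Phi-\frac12y^T\Sigma^{-1}y$ vanishes to third order in $(y,u)$. The same theorem therefore gives a holomorphic solution $u_y=O(|y|^2)$ of

$$u_y=\mathcal K\varphi,\qquad\varphi=-\partial_u\Phi(y,u_y).$$

Define

$$P_{\rm loc}(y)=\frac{\mathbb E\big[e^{-\Phi(y,u)/\epsilon}J(y,u);\ \|u-u_y\|\le\rho\big]}{2\pi\epsilon\sqrt{\det\Sigma}}.$$

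The change of variables $Z=g(y,u)$ shows that this is part of the law of $F_a$. Even after restriction to a smaller fixed disc, it omits only an event on which $|Z|+\|u\|\ge c$. This event has probability $O(e^{-c/\epsilon})$.

The Cameron–Martin shift $u\mapsto u+u_y$ introduces the factor $\exp\{-[\varphi(u)+\frac12\varphi(u_y)]/\epsilon\}$. We obtain Eq. (9) with

$$S=\Phi(y,u_y)+\tfrac12\varphi(u_y),$$

$$\mathcal A_s(y,t)=\mathbb E\big[e^{-R(y,\tau B)/t}J(y,u_y+\tau B);\ s\|B\|^2\le2\rho^2\big],\qquad\tau^2=t,$$

where

$$R(y,u)=\Phi(y,u_y+u)-\Phi(y,u_y)+\varphi(u)=O\big((|y|+\|u\|)\|u\|^2\big).$$

These formulas define holomorphic functions of $(a,y,\tau)$. The symmetry $B\to-B$ makes $\mathcal A_s$ even in $\tau$, hence holomorphic in $t$.

For $|t|\le s$ we have $|R/t|\le K(|y|+\sqrt s\|B\|)\|B\|^2\le K\rho\|B\|^2$. Since $\|B\|$ has Gaussian tails, Eqs. (7) and (10) follow for small $\rho$. ∎

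### C. Coordinates

For $-2\le x\le2$, we apply Lemma 2 to $F=Y-xe^{ix^2}$ with parameter $x$. The linear part of $F$ is $e^{ix^2}\big(w(1)+2ix^2\int\operatorname{Re}w\big)$, so $\det\Sigma=(1+x^4/3)/4$.

For $x\ge1$, put $a=1/x$ and $r=|Y|$. Let

$$\Theta=\operatorname{Arg}(x+w(1))+\int_0^1|x+w|^2dz$$

be the unreduced phase. We use the coordinates

$$\begin{aligned}F_1&=r-x=\frac{|1+aw(1)|-1}{a},\\ F_2&=\frac\Theta x-r=a\operatorname{Arg}(1+aw(1))+2\int\operatorname{Re}w+a\int|w|^2-F_1.\end{aligned} \tag{11}$$

Lemma 2 applies on the whole interval $0\le a\le1$, with $\Sigma=\operatorname{diag}(\frac12,\frac16+\frac{a^4}2)$. At $a=0$ the map is linear and $S$ is exactly quadratic. Hence, for some cubic form $S_3$,

$$S=y_1^2+\frac{3y_2^2}{1+3a^4}+aS_3(y)+O(|a|^2|y|^3+|a||y|^4). \tag{12}$$

Observing $Y$ is equivalent to observing $(F_1,\,F_2\bmod d)$, where $d=2\pi a$.

We also need a crude global bound. Given $w(1)$, expand the Brownian bridge in the basis $\sqrt2\sin\pi jz$. This writes $\int|x+w|^2$ as a sum of independent terms. The first has a density, at $v\ge0$, of at most

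$$\pi^2\epsilon^{-1}e^{-\pi^2(\sqrt v-m)^2/\epsilon},\qquad 0\le m\le x+|w(1)|.$$

This bound is unimodal, so its periodization modulo $2\pi$ is at most $K(1+m)/\epsilon$. Consequently the PDFs of $Y$, of $F$, and of $(F_1,F_2\bmod d)$ are all at most $K(1+x)^3\epsilon^{-2}$. The second moments of $F$ are bounded in both coordinate systems.

## III. Calculation of entropies

Write $H[f]=-\int f\log f$, also when $f$ is not normalized.

**Lemma 3.** Let $f$ be a PDF on $\mathbb R^2$ whose values and second moment are at most $M\ge2$. If $0\le f'\le f$ and $\int(f-f')=\kappa\le1/4$, then

$$|H[f]-H[f']|\le K\kappa\log(M/\kappa).$$

*Proof.* Put $f''=f-f'$. The quantity $H[f']+H[f'']-H[f]$ is the conditional entropy of a binary label, so it lies between $0$ and the binary entropy of $\kappa$. The pointwise bound and the Gaussian maximum-entropy bound give

$$-\kappa\log M\le H[f'']\le\kappa\log(\pi eM/\kappa^2).\qquad∎$$

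We call a term *negligible* if it is $O((1+x^2)e^{-c/\epsilon})$. Its mean under any admissible input is $O(e^{-c/\epsilon})$. By Lemma 3, the PDF of $F$ may be replaced by $P_{\rm loc}$ in an entropy, before or after periodization, with negligible error. We may also restrict $P_{\rm loc}$ to any set containing a fixed disc about the origin.

### A. Entropy of the winding number

Put $W(x)=0$ for $x<1$. For $x\ge1$, define

$$W(x)=H[F]-H[F_1,F_2\bmod d]=\int\Psi\,dy_1dy_2,\qquad\Psi=\sum_kP_k\log\frac{\sum_jP_j}{P_k}. \tag{13}$$

Here $P_k$ is the PDF of $F$ at $(y_1,y_2+kd)$, and the integral runs over one period. Thus $W$ is the entropy, given $Y$, of the winding number $\mathcal N$, the integer nearest to $F_2/d$. Put $\sigma^2=\epsilon x^2/6$.

**Proposition 4.** For all $x\ge0$,

$$0\le W\le K(1+\sigma)e^{-c/\sigma^2}. \tag{14}$$

If $\sigma\to0$ while $\epsilon x^4$ is bounded below, then uniformly

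$$W=(1+o(1))\sqrt{2/\pi}\;\sigma\,e^{-\pi^2/(2\sigma^2)}. \tag{15}$$

*Proof.* Equation (11) gives $x|F_2|\le K(\sigma\|B\|+\sigma^2\|B\|^2)$. Hence $\mathbb E|\mathcal N|\le K(1+\sigma^2)e^{-c/\sigma^2}$. The entropy of an integer variable is at most $K\sqrt{\mathbb E|\mathcal N|}$, which proves Eq. (14).

Under the hypotheses of Eq. (15), we have $a\to0$, $a^4\le K\epsilon$ and $\sigma^{-2}\le K\epsilon^{-1/2}$. Negligible terms are then smaller than the claimed asymptotics, so we use $P_{\rm loc}$, with $0\le y_2<d$.

The function $\Psi$ is homogeneous of degree one and increasing in each argument. From $\log(1+\sum t_j)\le\sum\log(1+t_j)$ and $\log(1+t)\le\sqrt t$ we get

$$0\le\Psi-\Psi(P_0,P_{-1})\le2\sum_j\sqrt{P_j}\sum_{k\ne0,-1}\sqrt{P_k}.$$

By Eq. (12), $S\ge0.9(y_1^2+3y_2^2)$. The right side therefore has integral at most $K(d/\sqrt\epsilon)e^{-1.35d^2/\epsilon}$. This may be dropped, since $\pi^2/(2\sigma^2)=0.75d^2/\epsilon\to\infty$.

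For the remaining pair, substitute $y_1=\sqrt\epsilon\,v$ and $y_2=\pi a+\epsilon u/(6\pi a)$. For fixed $(u,v)$, Eqs. (10) and (12) give

$$P_0,\ P_{-1}=(1+o(1))\frac{\sqrt{12}}{2\pi\epsilon}\exp\Big\{-\frac{\pi^2}{2\sigma^2}-v^2\mp(u+\vartheta)\Big\}.$$

Here $\vartheta=aS_3(0,\pi a)/\epsilon$ is bounded. The cubic term thus only translates $u$.

For $|y_2|\le d$, Eq. (12) also gives $S\ge y_1^2/2+3y_2^2-K\epsilon$. So, throughout the domain,

$$P_0,\ P_{-1}\le K\epsilon^{-1}e^{-\pi^2/(2\sigma^2)-v^2/2\mp u}.$$

Monotonicity of $\Psi$ now justifies dominated convergence, because

$$\int_{\mathbb R}\Psi(e^{-u},e^u)\,du=2\int_0^\infty\log(1+t^{-2})\,dt=2\pi.$$

The resulting prefactor is

$$\frac{\sqrt{12}}{2\pi\epsilon}\cdot\frac{\epsilon^{3/2}}{6\pi a}\cdot\sqrt\pi\cdot2\pi=\sqrt{2/\pi}\,\sigma.\qquad∎$$

### B. The conditional entropy

**Proposition 5.** There are even functions $V_n$, holomorphic in a fixed strip $|\operatorname{Im}x|<\delta$, with $V_0=\frac12\log(1+x^4/3)$ and $|V_n|\le K^{n+1}n!$ for $n\ge1$. With $V^{[s]}(x,t)=\sum_{n\le\alpha/s}V_n(x)t^n$, we have for all $x\ge0$

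$$H(x)=\log(\pi e\epsilon)+V^{[2\epsilon]}(x,\epsilon)-W(x)+\text{negligible}. \tag{16}$$

*Proof.* In either coordinate system, substitute $y=\sqrt\epsilon\,v$ in $H[P_{\rm loc}]$. Up to a negligible term,

$$H[F]=\log\big(2\pi\epsilon\sqrt{\det\Sigma}\big)+f_{2\epsilon}(\epsilon),$$

where, with $\tau^2=t$,

$$f_s(t)=\int_{s|v|^2\le\rho^2}\frac{e^{-S(\tau v)/t}\mathcal A_s(\tau v,t)}{2\pi\sqrt{\det\Sigma}}\Big[\frac{S(\tau v)}t-\log\mathcal A_s(\tau v,t)\Big]d^2v.$$

This integral is even in $\tau$. By Eq. (10), $\operatorname{Re}[S(\tau v)/t]\ge c|v|^2$, and $\mathcal A_s$ is close to one. Hence $f_s$ is a compatible family, holomorphic in the parameter, with $f_s(0)\to1$. Lemma 1 supplies its coefficients.

In the first coordinate system, $H(x)=H[F]$. In the second, $r\,dr\,d\Theta=x^2(1+aF_1)\,dF_1dF_2$, so

$$H(x)=H[F]-W+2\log x+\mathbb E\log|1+aw(1)|.$$

By Jensen's formula, the last term equals $\mathbb E\log^+|aw(1)|$, which is negligible. Both systems give the stated $V_0$.

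On $1\le x\le2$, the term $W$ is negligible by Eq. (14). The two series then expand the same function, so their coefficients coincide and continue each other holomorphically. They are even because $H$ is even. The bounds extend to infinity because the second system includes $a=0$. ∎

## IV. A nearly optimal input signal distribution

References [7, 8] use the relation between the input and output PDFs given by $T_\epsilon$. We invert $T_t$ approximately by

$$D_{s,t}=\sum_{j\le\alpha/s}\frac{(-t\nabla^2/4)^j}{j!}. \tag{17}$$

**Lemma 6.** Let $g$ be holomorphic in the tube $\{z\in\mathbb C^2:|\operatorname{Im}z|<\delta\}$. Suppose that $|g(y+z)-g(y)|\le m(y)$ for real $y$ and $|z|<\delta$, where $m(y+y')\le m(y)e^{K(1+|y'|)}$. If $\alpha$ is small, then on $\mathbb R^2$

$$|D_{s,t}g-g|\le K|t|m\quad(|t|\le s),\qquad|T_tD_{s,t}g-g|\le Ke^{-c/s}m\quad(0<t\le s).$$

*Proof.* Cauchy's estimate gives $|\nabla^{2j}g|\le K^j(2j)!\,m$ for $j\ge1$. The $j$th term of Eq. (17) is therefore at most $(K|t|j)^jm$, which gives the first bound. With $n=\lfloor\alpha/s\rfloor$, the derivative telescopes:

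$$\partial_t(T_tD_{s,t}g)=T_t\,\frac{\nabla^2}4\,\frac{(-t\nabla^2/4)^n}{n!}\,g.$$

Integration from $0$ to $t$ bounds the second difference by $K(Ks(n+1))^{n+1}m\le K2^{-n}m$. ∎

An even function holomorphic in a strip defines a radial function holomorphic in the corresponding tube, since $|\operatorname{Im}\sqrt{z_1^2+z_2^2}|\le|\operatorname{Im}z|$. The gradient of $V^{[s]}$ is bounded in such a tube. So Lemma 6 applies with constant $m$, and its Cauchy estimates hold in a tube of half the width. In that tube, put

$$U_s=D_{s,t}V^{[s]}=V_0+O(|t|). \tag{18}$$

The family $U_s-V_0$ is compatible, and $T_\epsilon U_{2\epsilon}=V^{[2\epsilon]}+O(e^{-c/\epsilon})$ at $t=\epsilon$. Define

$$Z_s(\lambda,t)=\frac1\pi\int e^{-\lambda|y|^2-U_s(y,t)}d^2y. \tag{19}$$

We next solve $-\partial_\lambda\log Z_s=p+t$, uniformly in $p\ge p_0$. Put $\lambda=\lambda_p(1+\zeta)$ with $|\zeta|\le1/2$. Because the weight in $G$ decreases,

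$$G(\lambda_p/2)\le2G(\lambda_p),\qquad|G'(\lambda_p/2)|\le4|G'(\lambda_p)|.$$

Thus $Z_s/G(\lambda_p)$ and $\partial_\lambda Z_s/G'(\lambda_p)$ are compatible families. They are bounded and holomorphic in $\zeta$, equal one at $\zeta=t=0$, and change by $O(|t|)$ with $t$.

At $\zeta=t=0$, the $\zeta$-derivative of $p^{-1}\partial_\lambda\log Z_s$ is $\lambda_p(\log G)''/p$. This is positive and continuous in $p$. It tends to one as $p\to\infty$, since

$$G\sim\sqrt3\log(1/\lambda),\qquad -G'\sim\sqrt3/\lambda,\qquad G''\sim\sqrt3/\lambda^2\qquad(\lambda\to0).$$

It is therefore bounded below. Rouché's theorem gives a unique small root $\zeta_s(t)=O(|t|)$, and these roots form a compatible family.

Let $\Gamma_s(t)=\lambda(p+t)+\log Z_s-1$ at this root, and put

$$C_{\rm pert}=\Gamma_{2\epsilon}(\epsilon)-\log\epsilon. \tag{20}$$

Since $\lambda_pp\le1$, the family $\Gamma_s(t)-\Gamma_s(0)$ is compatible uniformly in $p$. Also $\Gamma_s(0)-\log\epsilon=C_0$. By Lemma 1, $C_{\rm pert}-C_0$ satisfies Eq. (8), with coefficients that we call $c_n(p)$, where $c_0=0$.

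From now on, $s=2\epsilon$ and $t=\epsilon$ are understood in $U$, $V$ and $Z$. For $\lambda$ near $\lambda_p$, put $\theta=1-\lambda\epsilon$ and $g(x)=e^{-U(x/\theta)}$. Define the input PDF

$$\nu_\lambda(x)\propto e^{-\lambda|x|^2/\theta}\,(D_{2\epsilon,\theta\epsilon}\,g)(x). \tag{21}$$

Since $\nabla U$ is bounded in a tube, Lemma 6 applies with $m=Kg$. It gives $D_{2\epsilon,\theta\epsilon}g=(1+O(\epsilon))g>0$. Completing the square gives

$$T_\epsilon\big[e^{-\lambda|x|^2/\theta}f\big](y)=\theta e^{-\lambda|y|^2}(T_{\theta\epsilon}f)(\theta y).$$

Hence the output PDF is $(1+O(e^{-c/\epsilon}))\,q$, where $q=e^{-\lambda|y|^2-U}/(\pi Z)$.

The output power is the input power plus $\epsilon$. By the intermediate value theorem, we can move $\lambda$ from the root found above, by a relative amount $O(e^{-c/\epsilon})$, so that $\nu_\lambda$ has power exactly $p$. We fix this value of $\lambda$.

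## V. Capacity beyond all orders

We use the duality method [15], applied to this channel in Ref. [9]. For a radial function $\omega\ge0$ of at most linear growth, put $\tilde q=qe^\omega/\langle e^\omega\rangle_q$. With $\mathcal D$ denoting relative entropy,

$$H[Y]=-\mathbb E\log\tilde q(Y)-\mathcal D(P_{\rm out}\Vert\tilde q).$$

Combine this with Eq. (16) and $T_\epsilon U=V+O(e^{-c/\epsilon})$. For every input of power $p'\le p$, we obtain

$$\begin{aligned}I={}&C_{\rm pert}-\lambda(p-p')+\log\langle e^\omega\rangle_q\\&+\mathbb E[W-T_\epsilon\omega](X)-\mathcal D(P_{\rm out}\Vert\tilde q)+O(e^{-c/\epsilon}).\end{aligned} \tag{22}$$

For a lower bound on $C$, take $\omega=0$ and the input $\nu_\lambda$. For an upper bound, take

$$\omega(y)=\big(1-e^{-\epsilon^{-1/4}}\big)^{-1}\sup\big\{W(x):x\ge0,\ \big|x-|y|\big|<\epsilon^{3/8}\big\}.$$

Then $T_\epsilon\omega\ge W$, because $|w(1)|\ge\epsilon^{3/8}$ has probability $e^{-\epsilon^{-1/4}}$. The two choices give

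$$\langle W\rangle_{\nu_\lambda}-Ke^{-c/\epsilon}\le C-C_{\rm pert}\le\langle e^\omega-1\rangle_q+Ke^{-c/\epsilon}. \tag{23}$$

The function $\omega$ satisfies Eq. (14), with $x$ replaced by $|y|$. It also satisfies Eq. (15): when $\epsilon x^4$ is bounded below, shifting $x$ by $\epsilon^{3/8}$ changes $\sigma^{-2}$ by only $O(\epsilon^{1/8})$.

Under either $\nu_\lambda$ or $q$, the variable $v=\sigma^2$ has density

$$(1+O(\epsilon))\,\frac{\sqrt3}{G(\lambda_p)}\,\frac{e^{-\xi'^2v/(2\pi^2)}}{\sqrt{v^2+\epsilon^2/12}},\qquad\xi'=\xi(1+O(\epsilon))=\xi+o(1).$$

Fix a large constant $\Lambda$. By Eq. (14), the integrands in Eq. (23) are at most $Ke^{K\sqrt v-c/v}$. The region outside $\Lambda^{-1}\le\xi v\le\Lambda$ therefore contributes at most $Ke^{-c\Lambda\xi}/G(\lambda_p)$, which is $o(\mathcal E)$.

Inside this window, $\sigma\to0$ and $\epsilon x^4=36v^2/\epsilon\ge3/(\pi^2\Lambda^2\lambda_p)$ is bounded below. So Eq. (15) applies. Both averages in Eq. (23) are thus asymptotic to

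$$\frac{\sqrt{6/\pi}}{G(\lambda_p)}\int_0^\infty\frac{dv}{\sqrt v}\exp\Big\{-\frac{\xi^2v}{2\pi^2}-\frac{\pi^2}{2v}\Big\}=\frac{2\pi\sqrt3}{G(\lambda_p)}\frac{e^{-\xi}}\xi=\mathcal E.$$

Write $C^{(N)}=C_0+\sum_{n=1}^Nc_n(p)\epsilon^n$. We have proved the following.

**Theorem 1.** For every $p_0>0$ there are constants $K$ and $\xi_0$ such that $|c_n(p)|\le K^{n+1}n!$ and

$$\big|C-C^{(N-1)}-(1+\varrho)\mathcal E\big|\le K^{N+1}N!\,\epsilon^N \tag{24}$$

for all $p\ge p_0$, $\xi\ge\xi_0$ and $N\ge1$. The quantity $\varrho=\varrho(p,\epsilon)$ does not depend on $N$, and tends to zero uniformly in $p$ as $\xi\to\infty$.

At fixed $p$, the term $\mathcal E$ is smaller than every power of $\epsilon$. So the $c_n$ are the unique asymptotic coefficients of the capacity, and any correct perturbative calculation must produce them.

**Corollary.** The following statements hold as $\xi\to\infty$, with $p\ge p_0$ in (a) and $p$ fixed in (b) and (c).

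(a) For a small constant $c$ and every order $\epsilon^{-1/2}\le N\le c/\epsilon$, we have $C-C^{(N)}\sim\mathcal E$.

(b) Suppose that $|f(\epsilon)-C^{(N-1)}|\le M^{N+1}N!\epsilon^N$ for some $M$, all $N$ and all small $\epsilon$. Then $C-f\sim\mathcal E$. This covers the sum of the series and its Borel sum in the Watson–Nevanlinna sense [13], whenever they exist.

(c) Fix a small $\epsilon_0$. Let $R_N$ be the least constant for which $|C-C^{(N-1)}|\le R_N\epsilon^N$ on $(0,\epsilon_0]$. Then

$$R_N\sim\frac1{G(\lambda_p)\sqrt{\lambda_p}}\left(\frac{2N-1}{2\pi e\sqrt{3\lambda_p}}\right)^{2N-1}\quad(N\to\infty),\qquad\inf_{N\ge1}R_N\epsilon^N\sim\mathcal E. \tag{25}$$

*Proof.* In the range of (a), the remainder in Eq. (24) is at most $K(K\sqrt\epsilon)^{1/\sqrt\epsilon}=o(\mathcal E)$. For (b), take $N=\lfloor c/\epsilon\rfloor$ with $c$ small.

For (c), $\epsilon^{-N}\mathcal E$ is proportional to $\xi^{2N-1}e^{-\xi}$. Its maximum, at $\xi=2N-1$, is the expression in Eq. (25). This maximum dominates $K^{N+1}N!$, so Eq. (24) gives the first relation.

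It follows that $R_N\epsilon^N\ge(1-o(1))\mathcal E$ as $N\to\infty$, with asymptotic equality when $2N-1=\xi+O(1)$. Finally, each $R_N$ is positive, since otherwise all later ones would vanish. Bounded orders therefore give $R_N\epsilon^N\gg\mathcal E$. ∎

We now compare with Ref. [8]. Equation (20) gives

$$c_1=\lambda_p-\langle V_1-\nabla^2V_0/4\rangle,$$

where the average is over $P^{(0)}_{\rm opt}$. Inserting the entropy correction $V_1$ of Ref. [8] gives $G(\lambda_p)c_1\to\frac23-\frac{12}{125}=\frac{214}{375}$ as $p\to\infty$, in agreement with that paper. We have not rederived $V_1$, and our proofs do not use its value.

The coefficients $c_n$ are bounded uniformly in $p\ge p_0$. Hence the suggested correction of order $(\gamma^2L^3QP)^2=(\epsilon p)^2$ does not occur. What limits the expansion at large power is $\mathcal E$. Since $\lambda_p\sim1/(p\log p)$, this term reaches the size $\epsilon^k$ of the $k$th order at

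$$\gamma^2L^3QP\sim\frac{12\pi^2}{k^2\log^3(1/\epsilon)}\qquad(\epsilon\to0,\ k\text{ fixed}).$$

For the parameters of Ref. [8], Eq. (4) gives about $2\times10^{-6}$ nat at $P=0.5$ W and $7\times10^{-5}$ nat at $P=1$ W, whereas $\Delta C\approx8\times10^{-6}$ nat. These are values of an asymptotic formula, not certified bounds.

## VI. Number of rings in the optimal input

In this section we fix $p>0$, $\beta>0$ and $0<r_1<r_2$, and constants may depend on them. Then SNR is proportional to $1/\epsilon$. A *ring* is a point of the support of $|X|$. We call an admissible input *exponentially optimal* if $I\ge C-e^{-\beta/\epsilon}$.

The term $W$ is too large to be treated as an error at this accuracy. We therefore absorb it into the holomorphic part of the entropy.

### A. Holomorphic approximation of the winding entropy

**Lemma 7.** Let $x_*=c_1/\sqrt\epsilon$, where $c_1$ is a small constant. There is an even function $\hat W$, real on $\mathbb R$, holomorphic and bounded by $K$ in $|\operatorname{Im}x|<1/8$, such that

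$$|W-\hat W|\le Ke^{-c/\epsilon}\qquad(0\le x\le x_*/2).$$

*Proof. Local approximation.* Fix a large constant $x_1$. Let $x_1\le x_0\le2x_*$, and let $x$ be complex with $|x-x_0|<2$. Then $d=2\pi/x$ has argument $O(1/x_1)$, and $b=|d|^2/\epsilon$ is large because $c_1$ is small.

For real $|y_1|\le\rho/2$, solve

$$d^{-1}\big[S(y_1,m+d/2)-S(y_1,m-d/2)\big]=0.$$

By Eq. (12) and Rouché's theorem, there is a holomorphic root $m=O(|a|(y_1^2+|a|^2))$. For $|u|\le1/2$ and $|k|\le\rho x_0/20$, put

$$P_k=P_{\rm loc}(y_1,\,m+(u+k)d),\qquad W_{x_0}(x)=d\iint\Psi\,du\,dy_1.$$

For real $x$, Lemma 3 gives $W_{x_0}=W+O(e^{-c/\epsilon})$. We show that $W_{x_0}$ is holomorphic and bounded.

The function $\phi(u)=S(y_1,m+ud)/\epsilon$ has $\phi(1/2)=\phi(-1/2)$ and $\phi''=6b(1+O(1/x_1))$. Its second divided differences are averages of $\phi''/2$, so

$$\phi(u)-\phi(1/2)=3b(u^2-1/4)(1+O(1/x_1)).$$

For $|u|\le1/2$ and $k\ne0$ we have $(u+k)^2\ge1/4\ge u^2$. Therefore

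$$\zeta_k:=\phi(u+k)-\phi(u)=3b\,k(k+2u)(1+O(1/x_1)).$$

For small $\rho$, the ratio $\varkappa_k=P_k/P_0$ equals $e^{-\zeta_k}$ times a factor within $1/9$ of one.

Take $u\ge0$; the other case is symmetric. Since $|\arg\zeta_{-1}|\le\pi/4$,

$$\operatorname{Re}\varkappa_{-1}\ge-e^{-\pi/2}-1/9>-1/3.$$

For $k\ne0,-1$ we have $\operatorname{Re}\zeta_k\ge bk^2$. Hence $\Omega=\sum_k\varkappa_k$ has real part at least $1/2$. The expression

$$\Psi=P_0\Big(\Omega\log\Omega-\sum_k\varkappa_k\log\varkappa_k\Big)$$

is therefore holomorphic, with $\log\varkappa_k$ taken on the branch near $-\zeta_k$. It satisfies $|\Psi|\le K|P_0|e^{-b(1-2|u|)}$.

Equation (12) and the bound on $m$ give

$$\operatorname{Re}S(y_1,m+ud)\ge y_1^2/2+|ud|^2-K|a|^6.$$

Since $u^2+1-2|u|\ge1/4$ and $|a|^6/\epsilon\le Kb/x_1^4$, we conclude that $|W_{x_0}|\le K\sqrt b\,e^{-b/5}\le K$.

*Gluing.* Put

$$\chi(x)=\pi^{-1/2}\int_{-x_*}^{x_*}e^{-(x-u)^2}du,\qquad f(x)=\chi(x)W(|x|)\mathbf 1_{|x|\le2x_*}.$$

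The function $f$ is bounded. On each interval $[x_0-1,x_0+1]$, it is within $Ke^{-c/\epsilon}$ of a function $f_{x_0}$ that is holomorphic and bounded in $|x-x_0|<2$. For $x_1\le x_0\le2x_*-1$, take $f_{x_0}=\chi W_{x_0}$. For the other $x_0\ge0$, take zero, using Eq. (14) or the smallness of $\chi$. For negative $x_0$, reflect.

With $n=c_2/\epsilon$ and $c_2$ small, define

$$\hat W(z)=\int_{\mathbb R}f(x)\,\frac{\sin n(x-z)}{\pi(x-z)}\,e^{-n(x-z)^2}dx.$$

Let $\operatorname{Re}z=x_0$ and $|\operatorname{Im}z|\le1/8$. The kernel is at most $ne^{n(9/64-(x-x_0)^2)}$. With error $O(e^{-n/2})$, we may replace $f$ by $f_{x_0}$ and integrate over the segment $[z-1,z+1]$.

Split the sine into two exponentials. Move their contours to $\operatorname{Im}(x-z)=\pm1/2$, keeping the endpoints fixed. Both integrands are $O(e^{-n/4})$ on the new contours, and the pole contributes $f_{x_0}(z)$. So $\hat W(z)=f_{x_0}(z)+O(e^{-n/4})$. Finally, $\chi=1+O(e^{-c/\epsilon})$ on $[0,x_*/2]$. ∎

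### B. Bounds on the number of rings

**Theorem 2.** For fixed $p,\beta,r_1,r_2$ there is a constant $K$ such that the following hold for all small $\epsilon$.

(i) Every exponentially optimal input has a ring in each subinterval of $[r_1,r_2]$ of length $K\epsilon$. In particular, this holds for every capacity-achieving input.

(ii) Some exponentially optimal input has at most $K/\epsilon$ rings in each unit interval.

The least number of rings in $[r_1,r_2]$, among exponentially optimal inputs, is therefore of exact order SNR.

*Proof of (i).* In Eq. (16), replace $V$ by $V-\hat W$ and $W$ by $W'=W-\hat W$. Lemma 7 and Eq. (14) give

$$|W'|\le Ke^{-c/\epsilon}+K(1+\sigma)\mathbf 1_{x\ge x_*/2}.$$

Repeat the construction (21) with $U=D_{2\epsilon,\epsilon}(V-\hat W)$. Its gradient is still bounded in a tube. On $\mathbb R^2$, the difference $U-V_0$ is bounded and tends to zero locally uniformly. By dominated convergence and continuity, some $\lambda\to\lambda_p$ gives input power exactly $p$.

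Identity (22) then holds with $W'$ in place of $W$, and with $C'=\lambda(p+\epsilon)+\log Z-\log(e\epsilon)$ in place of $C_{\rm pert}$. The choice $\omega=0$ and the input $\nu_\lambda$ give $C\ge C'-Ke^{-c/\epsilon}$.

Next take $\omega(y)=K(1+\sqrt\epsilon|y|)\mathbf 1_{|y|\ge x_*/4}$ with $K$ large. Then

$$T_\epsilon\omega\ge W'-Ke^{-c/\epsilon},\qquad\langle e^\omega-1\rangle_q\le Ke^{-c/\epsilon}.$$

By Eq. (22), every exponentially optimal input has $\mathcal D(P_{\rm out}\Vert\tilde q)\le Ke^{-c/\epsilon}$. Let $\nu$ be the average of this input over rotations. Pinsker's inequality gives $\|T_\epsilon\nu-T_\epsilon\nu_\lambda\|_1\le Ke^{-c/\epsilon}$.

The operator $T_\epsilon$ multiplies Fourier transforms by $e^{-\epsilon|k|^2/4}$. For a small constant $c_3$, it follows that

$$|\hat\nu(k)-\hat\nu_\lambda(k)|\le Ke^{-c/\epsilon}\qquad(|k|\le k_0=c_3/\epsilon). \tag{26}$$

We now use a classical band-limited test function. Let $h\ne0$ be a real, even Schwartz function with spectrum in $[-\frac12,\frac12]$. Choose $M$ so that $\phi(u)=(M^2-u^2)h(u)^2$ has positive integral. For $r\in[r_1,r_2]$ and $x\in\mathbb R^2$, put

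$$f(x)=\phi\big(k_0(|x|-r)\big)+\phi\big(k_0(|x|+r)\big).$$

This is a superposition of the functions $\cos(k|x|)$ with $|k|\le k_0$. By the Paley–Wiener theorem, its two-dimensional spectrum lies in the disc of radius $k_0$. Also $\|f\|_1\le K$. Hence Eq. (26) gives $\int f\,d(\nu-\nu_\lambda)=O(e^{-c/\epsilon})$.

The PDF of $|X|$ under $\nu_\lambda$ is bounded. It converges locally uniformly to a continuous function that is positive on $(0,\infty)$. Therefore $\int f\,d\nu_\lambda\ge c/k_0$, uniformly in $r$.

If $\nu$ had no ring within $M/k_0$ of $r$, we would have $\int f\,d\nu\le0$. This is a contradiction.

*Proof of (ii).* We match moments, as is done for Gaussian mixtures (see Ref. [16] and references therein). Start from an input within $\frac12e^{-\beta/\epsilon}$ of capacity. Averaging over rotations does not decrease $I$, so we take it to be circularly symmetric.

On each interval $[j,j+1)$, replace the law of $|X|$ by at most $n+1$ atoms that preserve the integrals of $1,r,\dots,r^{n-1}$ and $H(r)$. The Richter–Tchakaloff theorem [17] permits this: the integrals of $n+1$ integrable functions can be reproduced by a positive measure with at most $n+1$ atoms. The power and $H[Y|X]$ are unchanged.

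The output PDF of a ring of radius $r$ is an entire $L^1$-valued function of $r$, with norm at most $e^{(\operatorname{Im}r)^2/\epsilon}$. Expand it about $j+1/2$ and use Cauchy's estimate on the circle of radius one. The output PDF changes by at most $K2^{-n}e^{1/\epsilon}$ in $L^1$.

Take $n=\lceil K/\epsilon\rceil$ with $K$ large. Lemma 3, applied to each of the two output PDFs and their minimum, shows that $H[Y]$ changes by less than $\frac12e^{-\beta/\epsilon}$. ∎

## VII. Conclusion

For $\gamma LP$ bounded below and $\gamma^2L^3QP\log(2+\gamma LP)\to0$, the expansion begun in Refs. [7, 8] continues to all orders with at most factorial growth. Optimal truncation leaves the positive deficit (4). At fixed $\gamma LP$, that deficit is also asymptotically the best accuracy that a power-law error bound of any order can guarantee. At fixed $\gamma LP$, coming within $e^{-\beta\,\mathrm{SNR}}$ of capacity requires order SNR rings per fixed annulus, and this many suffice.

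We have not decided whether the series converges, and the corollary holds in either case. We also do not exclude that a truncation outside the range in part (a) meets $C$ by accident at special values of $\epsilon$. For the exact optimizer, we prove only the lower bound on the number of rings.
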